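# Counting Tags Rather than Sentences: Optimal Left-to-Right Learning of Globally Scored Taggers

Claude

*Autonomous unpublished manuscript*

### Abstract

Mistake bounds for the structured perceptron count wrong sentences, but taggers are judged by wrong tags. We study learners that tag from left to right and are told each correct tag after guessing it. Bayesian prediction of the next tag under a global model is NP-hard in this setting. We show that a polynomial-time tagger nevertheless matches its total loss to within any $\epsilon>0$, both for Viterbi taggers and for conditional random fields. On data with $d$ features, radius $R$ and margin $\delta$, the expected number of wrong *tags* is at most $d\log_2(2R/\delta)+2\epsilon$. We also give a perceptron variant with a tight dimension-free bound. For context-free grammars the outcome depends on the order of the decisions. Small mistake bounds are achievable when shorter constituents come first, and are cryptographically hard to achieve from left to right.

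## 1 Introduction

A maximum-entropy (ME) tagger predicts one tag from a history, and can learn from each tag as it arrives. Conditional random fields (CRFs) (Lafferty et al. 2001) and the structured perceptron (Collins 2002) score whole sequences. This makes them more expressive, but their theory treats a sentence as a single trial. Collins shows that at most $R^2/\delta^2$ sentences are mistagged on separable data. For sentences of length $n$ this allows $nR^2/\delta^2$ wrong tags.

This paper asks whether a global model can be learned one tag at a time. The learner sees the whole input, guesses the tags in order, and is corrected when it is wrong. Its errors are the interventions needed from an annotator who reads from left to right. The difficulty is that a correction gives no linear constraint on the parameters: the correct tag may be best only because of later tags that have not yet been revealed.

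Our main result is that this difficulty costs essentially nothing. We construct an efficient, locally normalized tagger whose log loss, summed over all time, is within $\epsilon$ of that of the Bayesian mixture of global models. This yields optimal mistake bounds for tags, and logarithmic regret against CRFs on arbitrary data. We then show that no subexponential set of local features can replace the construction. Collins also proposes applying his method to grammars, and we determine how far tag-level guarantees extend to them.

The closest earlier results are of three kinds.

- The halving algorithm (Littlestone 88) and Bayesian mixtures (Kakade and Ng 2004) give the bounds we aim for. Efficient versions and substitutes (Maass and Turán 94; Foster et al. 2018) rely on convexity, which here holds only between sentences.
- Perceptrons that update on prefixes (Collins and Roark 2004; Daumé and Marcu 2005; Huang et al. 2012) are efficient. Their guarantees require correct prefixes to outscore competing prefixes, which is much stronger than separability.
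- Learning from corrections has been studied experimentally by Culotta et al. (2006) and statistically by Dasgupta and Luby (2017).

To our knowledge, no efficient learner was known to avoid the factor $n$ under Collins's assumption alone.

## 2 Prediction and Parameter Estimation

### 2.1 HMM Taggers

Suppose that a bigram tagger proposes

the/D old/A man/N the/D boats/N

when the correct analysis is

the/D old/N man/V the/D boats/N

On being told that *old* is N, the learner cannot conclude that D N outscores D A. The true parameters may well prefer D A as a prefix. Two words later, however, it knows that D N V D outscores D A N D, because these prefixes end in the same state and have the same continuations.

So comparisons between prefixes ending in the same state give linear constraints. Our algorithms learn only from such comparisons. The problem is to avoid a long run of errors while waiting for one.

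### 2.2 Lattices and Global Models

An input $x$ specifies a *lattice*. This is a finite directed acyclic graph, with parallel arcs allowed, in which every node lies on a path from a single source to a single sink. The set of these paths is $\mathbf{GEN}(x)$. Each arc $a$ has a local feature vector $\phi(a)\in\mathbb R^d$, and a path $\pi$ has the global vector $\Phi(\pi)=\sum_{a\in\pi}\phi(a)$.

A lattice has *width* $K$ if its nodes form layers of size at most $K$, with every arc joining one layer to the next. A trigram tagger with tag set $\mathcal T$ has nodes $\langle i,t_{i-1},t_i\rangle$ and width $|\mathcal T|^2$. Choosing an arc then means choosing a tag.

Examples $(x_j,y_j)$ arrive for $j=1,2,\ldots$. The learner receives the lattice of $x_j$ and walks along $y_j$. At each node it guesses the next arc and is then shown that arc. An *error* is a wrong guess.

Given parameters $\alpha\in\mathbb R^d$, we assign a number $\beta_\alpha(a)$ to each arc $a=(u\to v)$ in one of two ways.

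- **Viterbi model.** $\beta_\alpha(a)$ is 1 if $a$ is the Viterbi back-pointer of $v$, and 0 otherwise. Ties are broken by a fixed order on arcs. The path of back-pointers leading to $v$ is called its *survivor* (Forney 73).
- **CRF model.** $\beta_\alpha(a)=Z_\alpha(u)e^{\alpha\cdot\phi(a)}/Z_\alpha(v)$, where $Z_\alpha(v)$ is the sum of $e^{\alpha\cdot\Phi(\pi)}$ over all paths $\pi$ from the source to $v$.

In both models the numbers on the arcs *entering* any node other than the source sum to 1. For a path $\pi$ from the source to $v$, define

$$L_\alpha(\pi)=\prod_{a\in\pi}\beta_\alpha(a).$$

In the Viterbi model this indicates whether $\pi$ is a survivor. In the CRF model it equals $e^{\alpha\cdot\Phi(\pi)}/Z_\alpha(v)$. For a complete path $y$ it is the usual likelihood, which we write $P_\alpha(y\mid x)$.

### 2.3 Bayesian Taggers

Let $\mu_0$ be the uniform distribution on the ball $\|\alpha\|\le B$. The Bayesian mixture gives the first $m$ examples probability

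$$W_m=\int\prod_{j=1}^m P_\alpha(y_j\mid x_j)\,d\mu_0(\alpha).$$

Predicting each tag by its conditional probability under this mixture would give total log loss $-\ln W_m$.

However, in the Viterbi model it is NP-hard even to decide whether such a probability is zero. To see this, let earlier two-arc examples force $|\alpha_i|<\alpha_0$ for every vertex $i$ of a graph. Now present a lattice with two tracks. The first offers a choice between features $\pm(e_i-e_k)$ for each edge $\{i,k\}$, so its best score is $\sum|\alpha_i-\alpha_k|$. The second has score $(2c-1)\alpha_0$. The first track has positive probability exactly when the graph has a cut of size at least $c$.

### 2.4 A New Prediction Method

Our method makes two changes to Bayesian prediction. After a prefix $\pi$, it weights parameters by $L_\alpha(\pi)$, which is log-concave in $\alpha$. It also lets each parameter vector cast a small vote for the paths to *every* node, in addition to a full vote for the paths to the sink. For $\eta>0$, the votes are totalled by the backward recursion

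$$h_\alpha(\text{sink})=1,\qquad h_\alpha(u)=\eta+\sum_{a=(u\to v)}\beta_\alpha(a)\,h_\alpha(v).\tag{1}$$

Figure 1 gives the algorithm. The small votes keep $h_\alpha$ away from zero, so that a polynomial number of samples suffices. Their total mass is a negligible cost, paid once per sentence.

> **Inputs:** A choice of model, a radius $B$, and $\epsilon\in(0,1]$.
>
> **Initialization:** Set $\mu=\mu_0$.
>
> **Algorithm:** For $j=1,2,\ldots$, let $S$ be the number of arcs in the lattice of $x_j$. Set $\eta=\epsilon/(4j^2S)$, $\zeta=\eta^2/4$ and $M=\lceil 8(\eta\zeta)^{-2}\ln(4(S+1)/\zeta)\rceil$. Start with the empty path $\pi$. While the last node $u$ of $\pi$ is not the sink:
>
> - Draw $\alpha_1,\ldots,\alpha_M$ independently from $d\mu_\pi\propto L_\alpha(\pi)\,d\mu$, each to within total variation $\zeta/(2M)$.
> - For each arc $a=(u\to v)$, set $\hat q(a)=\sum_i\beta_{\alpha_i}(a)h_{\alpha_i}(v)\big/\sum_i h_{\alpha_i}(u)$.
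> - Announce the distribution $Q(a)\propto\hat q(a)+\zeta$, and guess its most probable arc.
> - Append the correct arc to $\pi$.
>
> At the sink, replace $\mu$ by $\mu_\pi$.

Figure 1: The sampling tagger.

### 2.5 A Perceptron Version

A similar idea works with a single parameter vector. The back-pointers form a tree rooted at the source. Give each leaf *rank* 0. Give every other node the largest rank of its children, plus one if two or more children attain it. The algorithm in figure 2 follows the best path until that path is refuted. It then follows ranks, which amounts to running the standard optimal algorithm of Littlestone (88) on the survivors.

> **Initialization:** Set $\alpha=0$.
>
> **Algorithm:** Process each sentence in phases. In each phase:
>
> - Run the Viterbi algorithm with the current node as source, and rank the tree of back-pointers.
> - Until the first error of the phase, guess along the best path to the sink. After that, guess the tree arc to a child of largest rank, or any arc at a leaf.
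> - End the phase at the sink, or as soon as a correct arc $(u\to v)$ is not a back-pointer.
> - If the last arc was not a back-pointer, let $\sigma$ be the path traversed in this phase and $\sigma'$ the survivor of $v$. Set $\Delta=\Phi(\sigma)-\Phi(\sigma')$ and add $\Delta/\|\Delta\|$ to $\alpha$.

Figure 2: The survivor perceptron. It uses one decoding per sentence and at most one more per update.

## 3 Theory Justifying the Algorithms

All proofs are in section 5. Throughout, $R$ bounds $\|\Phi(y_j)-\Phi(z)\|$ for all $j$ and all $z\in\mathbf{GEN}(x_j)$.

**Definition 1** *The data are **separable with margin** $\delta>0$ if some unit vector $\mathbf U$ satisfies $\mathbf U\cdot\Delta\ge\delta$ for every difference $\Delta=\Phi(y_j)-\Phi(z)$ with $z\ne y_j$. The **normalized margin** $\gamma$ is the infimum of $\mathbf U\cdot\Delta/\|\Delta\|$ over these differences. Thus $\gamma\ge\delta/R$.*

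Separability is the assumption of Collins (2002). Let $\mathrm{Loss}_m$ be the sum of $-\ln Q(a)$ over the correct arcs of the first $m$ examples. Running times count arithmetic operations, and we assume that bounds on $R$ and $1/\delta$ are available.

**Theorem 1** *Run the algorithm in figure 1 with the CRF model on any sequence of examples, or with the Viterbi model on any separable sequence. There is a random variable $D\ge0$ with $E[D]\le\epsilon$ such that, for all $m$,*

$$\mathrm{Loss}_m\le-\ln W_m+D .$$

*The time per guess is polynomial in $d$, $1/\epsilon$, the total size of the lattices seen so far, and either $BR$ (CRF model) or $\log(R/\delta)$ (Viterbi model).*

The excess $D$ covers all tags of all sentences together. The lattices affect only the running time.

### 3.1 Theory for separable data

**Theorem 2** *(a) On data separable with margin $\delta$, the algorithm in figure 1 with the Viterbi model satisfies*

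$$E[\text{Number of errors}]\le d\log_2(2R/\delta)+2\epsilon .$$

*(b) Suppose that the features are integers and that some real vector gives every $y_j$ the strictly highest score. Then the bound is $O(d^2\log(R+1))$, with no assumption on the margin.*

*(c) For $d\ge2$ and $R/\delta\ge16d$, every learner makes $\Omega(d\log(R/\delta))$ expected errors on some separable sequence. If corrections are withheld until the end of each sentence of length $n$, this becomes $\Omega(nd\log(R/\delta))$.*

For a trigram HMM on sentences of at most $n$ words, $R\le4n$. So any such tagger whose outputs are free of ties can be learned with $O(d^2\log n)$ wrong tags in total.

When $d$ is very large, the perceptron version is preferable.

**Theorem 3** *Suppose that all lattices have width $K$ and at most $V$ nodes, and let $\kappa=\min(K-1,\log_2V)$.*

*(a) On separable data, the algorithm in figure 2 satisfies*

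$$\text{Number of errors}\le\frac{\kappa+2}{\gamma^2}\le(\kappa+2)\frac{R^2}{\delta^2}.$$

*(b) Let $K\ge3$, $n\ge4$, $m\ge1$ and $g=\min(K-2,\lfloor\log_2n\rfloor-1)$. Every learner makes at least $gm/2$ expected errors on some sequence with width $K$, path lengths at most $n$, and $R^2/\delta^2=2m$.*

For $K\le n$ the two bounds agree up to a constant factor. The price of counting tags instead of sentences in the perceptron bound is therefore $\Theta(\min(K,\log n))$.

Sentence length can disappear from the bound altogether. Suppose that $\|\phi(a)\|\le r$, and that $y_j$ beats each $z$ by at least $\delta_0$ per incorrect arc, in the spirit of Taskar et al. (2003). Then $\gamma\ge\delta_0/(2r)$, and there are at most $4(K+1)r^2/\delta_0^2$ errors.

### 3.2 Theory for inseparable data

Write $\Lambda_m=d\ln(1+2BRm/d)+d+\epsilon$.

**Theorem 4** *On any sequence of examples, the algorithm in figure 1 with the CRF model satisfies*

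$$E[\mathrm{Loss}_m]\le\min_{\|\alpha\|\le B}\sum_{j=1}^m-\ln P_\alpha(y_j\mid x_j)+\Lambda_m .$$

*Its expected number of errors is at most the right-hand side divided by $\ln2$.*

### 3.3 Generalization results

**Theorem 5** *Fix $m$ layered lattices that require $N$ guesses in total. Draw each $y_j$ independently from a CRF with parameters $\|\alpha^*\|\le B$, and let $R$ be valid for all outcomes. The expected error rate of the algorithm in figure 1 with the CRF model exceeds that of the best predictor that knows $\alpha^*$ by at most $\sqrt{2\Lambda_m/N}$.*

The rate is governed by the number of tags. It applies even to a single long sentence, and needs no mixing assumption.

## 4 Local Features and Context-Free Grammars

### 4.1 Local Features

An ME tagger may inspect the whole sentence and all earlier tags. One might therefore hope to obtain theorem 2 from a local linear model with better features. The separations of Smith and Johnson (2007) and Andor et al. (2016) limit lookahead, so they do not exclude this. The following consequence of Forster's theorem does.

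**Theorem 6** *For each $k$ there are $2^k$ data sets on a common set of sentences with the following properties. Each is separable by a four-tag HMM with $d=O(k)$ and $R/\delta=O(k^{3/2})$. If a fixed feature map on history/tag pairs allows, for each data set, a linear score that always ranks the correct next tag strictly first, then the map has dimension at least $2^{k/2}$.*

### 4.2 Grammars

Now let $\mathbf{GEN}(x)$ be the parses of an $n$-word sentence under a grammar in Chomsky normal form. An *item* is a labelled span that occurs in some parse. An *expansion* of an item is a rule, together with a split point if the rule is binary. Local features are attached to expansions.

The learner visits the correct tree top-down and depth-first, guessing each expansion before seeing it. In *leftmost order* it visits the left child first. In *light-first order* it first visits the child with the shorter span, taking the left child in a tie.

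**Theorem 7** *Suppose that the data are separable, and that each sentence has at most $n$ words and $I$ items. In light-first order, a polynomial-time perceptron satisfies*

$$\text{Number of errors}\le\frac{(1+\log_2n)\,(2+\log_2(I+1))}{\gamma^2}.$$

For leftmost order we assume that there are pseudorandom functions $f_s$, secure against polynomial-size circuits, for which $s\mapsto f_s(i)$ has fan-in-two circuits of depth logarithmic in the key length. Naor and Reingold (2004) construct such functions, with preprocessed keys, from the decisional Diffie–Hellman assumption and also from the hardness of factoring.

**Theorem 8** *Under this assumption, for every $\xi\in(0,1)$ there is a family of distributions over separable parsing examples, of lengths $n\to\infty$, with $d\le n^\xi$, $\gamma^{-2}\le n^\xi$ and $R/\delta\le n^2$, such that every polynomial-time learner in leftmost order makes at least $n^{1-\xi}$ expected errors for all large $n$ in the family.*

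On the same examples, the inefficient halving algorithm makes $O(n^\xi\log n)$ errors in either order. Theorem 7 efficiently achieves $O(n^\xi\log^2n)$ in light-first order. So theorem 1 has no analogue for left-to-right parsing.

This obstacle differs from that of Lin et al. (2021), where next-symbol probabilities are hard to compute for a known model. Here they are easy to compute once the parameters are known.

## 5 Proofs of the Theorems

We repeatedly use the following *splicing* observation. Let $\sigma$ be a subpath of $y_j$, and let $\sigma'\ne\sigma$ have the same endpoints. Replacing $\sigma$ by $\sigma'$ gives a candidate $z\ne y_j$ with

$$\Phi(\sigma)-\Phi(\sigma')=\Phi(y_j)-\Phi(z).\tag{2}$$

We also use a standard result on sampling (Lovász and Vempala 2007, with the ellipsoid rounding of Grötschel et al. 88).

**Sampling theorem.** *Let $C\subset\mathbb R^d$ be a convex body given by a separation oracle. Suppose that $C$ lies in the ball of radius $B$ about the origin and contains some ball of radius $b$. Let $f$ be a convex, $G$-Lipschitz function given by an evaluation oracle. Then the density proportional to $e^{-f}$ on $C$ can be sampled to within total variation $\tau$ in time polynomial in $d$, $\log(B/b)$, $GB$ and $1/\tau$.*

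**Proof of Theorem 1:** Fix example $j$, and let $\mu$ be the distribution held at its start.

*Step 1: the samples can be drawn.* Let $\pi$ be a prefix of $y_j$. On the ball, $\mu_\pi$ has density proportional to $L_\alpha(\pi)\prod_{i<j}L_\alpha(y_i)$.

In the CRF model, the negative logarithm of each factor has the form $\ln Z_\alpha(v)-\alpha\cdot\Phi(\sigma)$, which is convex. Its gradient is an average of vectors $\Phi(\sigma')-\Phi(\sigma)$, so it has norm at most $R$ by Eq. 2. The forward algorithm evaluates each factor. The sampling theorem therefore applies with $G=jR$.

In the Viterbi model, let $C$ be the set of $\alpha$ in the ball for which each of $y_1,\ldots,y_{j-1},\pi$ is a highest-scoring path to its endpoint. This set is defined by finitely many inequalities $\alpha\cdot\Delta\ge0$. By Eq. 2, each such $\Delta$ has $\mathbf U\cdot\Delta\ge\delta$ and $\|\Delta\|\le R$.

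In particular $\Delta\neq0$, so ties have measure zero and $\mu_\pi$ is uniform on $C$. The Viterbi algorithm finds a violated inequality whenever one exists. Finally, since $\delta\le R$,

$$C\supseteq\{\alpha:\ \|\alpha-B\mathbf U/2\|\le B\delta/(2R)\}.\tag{3}$$

The sampling theorem applies with $f=0$. In both models the remaining operations are dynamic programs on the lattice, and $M$ is polynomial. This proves the time bound.

*Step 2: bounds on the votes.* Let $c(\text{sink})=1$, and let $c(v)=\eta$ at every other node. Consider a walk that moves backwards, choosing each incoming arc with probability $\beta_\alpha(a)$. Unfolding Eq. 1 gives

$$h_\alpha(u)=\sum_v c(v)\Pr[\text{the walk started at }v\text{ visits }u].$$

Every walk reaches the source. Hence $h_\alpha(\text{source})$ equals $H=\sum_vc(v)$, which does not depend on $\alpha$. There are at most $S$ nodes other than the sink, so for every node $u$,

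$$\eta\le h_\alpha(u)\le H\le1+S\eta\le2 .\tag{4}$$

*Step 3: exact votes telescope.* For a path $\pi$ from the source to $u$, define

$$\Psi(\pi)=\int L_\alpha(\pi)\,h_\alpha(u)\,d\mu(\alpha).$$

For a prefix of $y_j$ this is positive, by step 1 and Eq. 4. For such a prefix and an arc $a=(u\to v)$, put

$$q(a)=\frac{\Psi(\pi a)}{\Psi(\pi)}=\frac{E_{\mu_\pi}[\beta_\alpha(a)h_\alpha(v)]}{E_{\mu_\pi}[h_\alpha(u)]}.\tag{5}$$

Eq. 1 implies $\sum_aq(a)\le1$, and likewise $\sum_a\hat q(a)\le1$. The empty path has $\Psi=H$, and the complete path has $\Psi(y_j)=W_j/W_{j-1}$. Therefore

$$\sum_{a\in y_j}-\ln q(a)=-\ln\frac{W_j}{W_{j-1}}+\ln H\le-\ln\frac{W_j}{W_{j-1}}+S\eta .\tag{6}$$

*Step 4: estimated votes lose little.* At a given node, Eq. 5 involves at most $S+1$ expectations, each of a variable in $[0,2]$. With exact samples, Hoeffding's inequality shows that all their empirical means are accurate to within $\eta\zeta/2$, except with probability

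$$2(S+1)e^{-M\eta^2\zeta^2/8}\le\zeta/2.$$

Approximate sampling adds at most $\zeta/2$ to this probability.

The empirical mean of $h_\alpha(u)$ is always at least $\eta$, and $q(a)\le1$. So when the means are accurate, $|\hat q(a)-q(a)|\le\zeta$ for every $a$. In all cases,

$$Q(a)\ge\frac{\hat q(a)+\zeta}{1+S\zeta}.$$

Let $X=\max(0,\ln(q(a)/Q(a)))$, where $a$ is the correct arc. Then $X\le S\zeta$ when the means are accurate, and $X\le S\zeta+\ln(1/\zeta)$ otherwise. Since $S\sqrt\zeta\le1$ and $\sqrt\zeta\ln(1/\zeta)\le1$,

$$E[X]\le S\zeta+\zeta\ln(1/\zeta)\le2\sqrt\zeta=\eta .$$

Let $D_j$ be $S\eta$ plus the sum of $X$ over the at most $S$ guesses in example $j$. Then $E[D_j]\le2S\eta=\epsilon/(2j^2)$. By Eq. 6, the loss on this example is at most $-\ln(W_j/W_{j-1})+D_j$. Summing over $j$, with $W_0=1$ and $D=\sum_{j\ge1}D_j$, completes the proof. ∎

**Proof of Theorem 2:** (a) Whenever the guess is wrong, the correct arc has $Q(a)\le1/2$. So the number of errors on the first $m$ examples is at most $\mathrm{Loss}_m/\ln2$. Eq. 3 gives $W_m\ge(\delta/2R)^d$ for all $m$. Now apply theorem 1.

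(b) There are finitely many integer vectors of norm at most $R$. Hence the system $\alpha\cdot\Delta\ge1$, taken over all differences in the data, is finite and feasible.

A minimal face of its solution set is an affine space defined by some of the equations $\alpha\cdot\Delta=1$. It contains a point obtained by solving a nonsingular square subsystem and setting the other coordinates to zero. By Cramer's rule and Hadamard's inequality, every coordinate of this point has magnitude at most $(R+1)^d$. So we may take $\delta=d^{-1/2}(R+1)^{-d}$ in part (a).

(c) Let $k=\lfloor\log_2(R/(\delta\sqrt{8d}))\rfloor$, which is $\Omega(\log(R/\delta))$. Choose $\theta_1,\ldots,\theta_{d-1}$ independently and uniformly among the odd multiples of $2^{-k-1}$ in $(0,1)$.

Conduct a $k$-step binary search for each $\theta_i$. Present a comparison with threshold $t$ as two parallel arcs, with features $e_i-te_d$ and $0$. Take $\mathbf U$ proportional to $(\theta_1,\ldots,\theta_{d-1},1)$. The radius is at most $\sqrt2$ and the margin is at least $2^{-k-1}/\sqrt d$, so their ratio is at most $R/\delta$.

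Each answer is a fair coin given the past. Every learner therefore makes $(d-1)k/2$ errors on average. For the last claim, replace the two arcs by two disjoint paths of length $n$ with the same total features. ∎

**Proof of Theorem 3:** (a) By induction, a node of rank $\rho$ has at least $2^\rho$ leaves in its subtree.

Its subtree also has $\rho+1$ nodes in a single layer. For $\rho>0$, descend to a node with two children of rank $\rho-1$. By induction their subtrees have $\rho$ nodes in layers $l_1\le l_2$ respectively. The second subtree then supplies one further node in layer $l_1$. Together these two facts show that all ranks are at most $\kappa$.

Ranks never increase down the tree. Once the learner is following ranks, a move to any child other than the guessed one strictly lowers the rank. A phase thus contains at most $\kappa+2$ errors: the first, at most $\kappa$ more inside the tree, and one on leaving it.

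The only path in the tree that reaches the sink is the one guessed initially. So every phase that contains an error ends with an update.

It remains to count updates, for which we use the argument of Novikoff (62). At an update $\alpha\cdot\Delta\le0$, because $\sigma'$ is a survivor. Eq. 2 gives $\mathbf U\cdot\Delta\ge\gamma\|\Delta\|>0$. After $k$ updates we therefore have $\|\alpha\|^2\le k$ and $\mathbf U\cdot\alpha\ge k\gamma$. Hence $k\le1/\gamma^2$.

(b) Traverse a complete binary tree of depth $g$ in depth-first order, using a stack. Layer $i$ of the lattice has one node for each tree node on the stack after $i$ steps. It also has a node *done* once some leaf has been processed.

An internal node being processed has arcs to its two children. A leaf $\ell$ being processed has an arc to *done*, with feature $e_\ell$. Every other node has one arc, to its copy in the next layer. All remaining features are zero.

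The width is at most $g+2\le K$, the length is $2^{g+1}-1\le n$, and paths correspond to leaves. Present $m$ copies with disjoint features and independent uniform correct leaves $\ell_j$. The vector $\mathbf U=m^{-1/2}\sum_je_{\ell_j}$ gives $\delta=m^{-1/2}$, while $R=\sqrt2$. The learner has to guess $gm$ fair coins. ∎

**Proof of Theorem 4:** We bound $W_m$ by the usual volume argument (Kakade and Ng 2004; Foster et al. 2018). The total CRF loss is $mR$-Lipschitz in $\alpha$.

Fix $\alpha$ in the ball and put $\lambda=d/(d+2BRm)$. The points $(1-\lambda)\alpha+\lambda\alpha'$ with $\|\alpha'\|\le B$ have prior mass $\lambda^d$. Their losses exceed that of $\alpha$ by at most $2\lambda BRm\le d$. So $-\ln W_m$ exceeds the loss of $\alpha$ by at most $d\ln(1/\lambda)+d$. Apply theorem 1, and recall that each error costs at least $\ln2$. ∎

**Proof of Theorem 5:** At guess $i$, let $P_i$ be the true conditional distribution of the next arc, and let $Q_i$ be the announced distribution. By the chain rule and theorem 4,

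$$\sum_iE\,\mathrm{KL}(P_i\|Q_i)=E\Big[\mathrm{Loss}_m+\sum_j\ln P_{\alpha^*}(y_j\mid x_j)\Big]\le\Lambda_m.$$

If $a^*$ maximizes $P_i$ and $\hat a$ maximizes $Q_i$, then

$$P_i(a^*)-P_i(\hat a)\le\|P_i-Q_i\|_1\le\sqrt{2\,\mathrm{KL}(P_i\|Q_i)},$$

where the last step is Pinsker's inequality. Average over $i$ and apply Jensen's inequality. ∎

**Proof of Theorem 6:** The words are $0,1,\ldots,k$ and an end marker. For $x\in\{0,1\}^k$, the sentence consists of the word 0, then the words $ix_i$ for $i=1,\ldots,k$, then the marker. Tags are pairs $(p,b)\in\{0,1\}^2$.

For $s\in\{0,1\}^k$, put $s_0=0$ and give weight $-1$ to each of the following, and weight 0 to everything else:

- a word $w$ tagged $(p,b)$ with $b\ne s_w$;
- the marker tagged with anything other than $(0,0)$;
- a tag bigram $(p,b),(p',b')$ with $p\ne b\oplus p'$.

Exactly one tag sequence scores 0, and all others score at most $-1$. The weight vector has norm $O(\sqrt k)$ and $R=O(k)$, which gives the stated ratio.

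The first correct tag is $(s\cdot x\bmod2,\ 0)$, and its history depends only on $x$. Consider the local score of $(0,0)$ minus that of $(1,0)$ at this position, as a matrix indexed by $(s,x)$. Its rank is at most the dimension of the feature map, and its signs are $(-1)^{s\cdot x}$. Forster (2002) proves that every real matrix with these signs has rank at least $2^{k/2}$. ∎

**Proof of Theorem 7:** Call the child visited first *light* and the other *heavy*. As in Sleator and Tarjan (83), divide the correct tree into *spines*. Each spine starts at the root or at a light child, and follows heavy children down to a word.

For the current $\alpha$, define a lattice whose nodes are items together with a sink. A binary expansion of $Y$, with light child $Y'$ and heavy child $Y''$, gives an arc $Y\to Y''$. This arc carries the features of the expansion plus those of a highest-scoring subtree of $Y'$. A lexical expansion gives an arc to the sink. These arcs can be computed in polynomial time from the parse chart.

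Each spine runs a phase of figure 2 on this lattice, with its current item as source. All spines share $\alpha$. We make two changes.

1. When a correct arc is not a back-pointer, the update waits until the light subtree of that arc, if any, has been revealed. It then uses the features of the correct tree fragment covered by the phase, including its actual light subtrees, minus the features of the survivor.
2. After any update, every unfinished spine discards its phase and any waiting update. It begins a new phase at its next unexpanded item.

The correct fragment scores no more than the corresponding lattice path, because that path uses best light subtrees. The path in turn scores no more than the survivor. Hence $\alpha\cdot\Delta\le0$. Substituting the survivor's fragment for the correct one gives a different parse, so $\mathbf U\cdot\Delta\ge\gamma\|\Delta\|>0$. As before, there are at most $1/\gamma^2$ updates.

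Now consider a period during which $\alpha$ is fixed. Each spine makes at most $2+\log_2(I+1)$ errors in this period, by the proof of theorem 3. A spine that makes an error cannot finish before an update occurs. So all such spines are in progress when the period ends.

Spines in progress are nested, and each spans at most half as many words as the one enclosing it. There are therefore at most $1+\log_2n$ of them. Multiplying the three bounds gives the result. ∎

**Proof of Theorem 8:** The use of cryptography follows the pattern of Kearns and Valiant (94). Let the key $s$ have $k$ bits, and take $f_s$ to have one-bit outputs.

By Barrington (89), logarithmic-depth circuits can be converted to width-5 branching programs of polynomial length. Thus for each $i$ there is a list $B_i$ of $\ell=k^{O(1)}$ instructions $(j,g_0,g_1)$, where $g_0$ and $g_1$ permute $\{1,\ldots,5\}$, with the following property. Starting at state 1 and applying $g_{s_j}$ for each instruction leads to a state $p$ with $o(p)=f_s(i)$. Here $o(1)=0$ and $o(p)=1$ otherwise. The lists do not depend on $s$.

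Treat instructions as words, and add the words `ask`, `mid` and `end`. For $N=k^c$, the sentence is

$$\texttt{ask}^N\ \ \texttt{mid}\ \ B_N\ \texttt{end}\ \cdots\ B_1\ \texttt{end}.$$

For bits $b,t$ and states $p,p'$, the grammar has the rules

$$S\to A_bD_b,\qquad D_b\to S\,C_{1,b},\qquad S\to\texttt{mid},\qquad A_b\to\texttt{ask},$$

$$C_{p,b}\to T_{p,t,p'}\,C_{p',b},\qquad C_{p,b}\to\texttt{end}\ \text{ if }o(p)=b,$$

$$T_{p,t,p'}\to(j,g_0,g_1)\ \text{ if }g_t(p)=p'.$$

The last rule has feature vector $(2t-1)e_j$, and all other rules have feature vector zero.

Parses correspond exactly to choices of a bit $t$ for each instruction. Put $\mathbf U_j=(2s_j-1)/\sqrt k$. The unique best parse takes $t=s_j$ everywhere, and every difference satisfies $\mathbf U\cdot\Delta=\|\Delta\|_1/\sqrt k$. So we may take $d=k$, $\delta=2/\sqrt k$ and $R=2n$, and we have $\gamma^{-2}\le k$.

In leftmost order, the $i$'th expansion of $S$ has $b=f_s(i)$. When it must be guessed, everything the learner has seen is determined by the fixed sentence and $f_s(1),\ldots,f_s(i-1)$.

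On truly random bits, any learner would make at least $N/2$ expected errors on these guesses. A polynomial-time learner making fewer than $N/3$ for infinitely many $k$ would therefore distinguish $f_s$ from a random function with constant advantage.

Finally, $n=N(\ell+2)+1$. A sufficiently large constant $c$ gives $k\le n^\xi$ and $N/3\ge n^{1-\xi}$ for all large $k$. ∎

## 6 Conclusions

Globally scored taggers can be learned from left to right in polynomial time, with the same total loss as Bayesian prediction. The method learns only from prefixes that end in a common state, and reserves a small vote for every survivor. For grammars, efficient learning with few errors is possible in light-first order but, under standard cryptographic assumptions, not in leftmost order.

Two limits should be kept in view. Errors are counted with the correct history available, and theorem 2(c) shows that the bounds fail without it. Also, the polynomial in theorem 1 is large, and we report no experiments. The survivor perceptron, which costs little more than the original algorithm, is the natural one to try first.
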